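# Second-order characterizations of the Aubin property of efficient point and efficient solution maps under tilt perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the Aubin property of the efficient point map and the efficient solution map of a vector optimization problem whose parameters include all linear perturbations of the objective. The spaces are finite dimensional, the ordering cone is solid, the objective is locally Lipschitz, the feasible sets are compact, and further parameters obey a Lipschitz-type condition. The results cover convex problems and, more generally, prox-regular problems whose nearby stationary points are weakly efficient.

In this setting, the solution map has the Aubin property if and only if uniform quadratic growth holds in the decision space. The efficient point map has the Aubin property and a locally closed graph if and only if such growth holds in the objective space. For $C^{1,1}$ objectives, both properties amount to positivity of a generalized Hessian on a cone of critical directions. The first requires this for all multipliers, and the second only for those on the boundary of the dual cone. We also give a pointbased criterion for nonsmooth convex problems with a polyhedral ordering cone.

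**MSC:** 49K40; 90C29; 49J53; 90C31

**Keywords:** Parametric vector optimization; Aubin property; Tilt stability; Quadratic growth; Coderivative

## 1 Introduction

We study the vector optimization problem

$$\mathrm{Min}_K\{f(p,x)-Ax\mid x\in C(p)\}. \tag{1}$$

Here $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^s$, $C:\mathbb R^m\rightrightarrows\mathbb R^n$, and $K\subset\mathbb R^s$ is a pointed closed convex cone with nonempty interior. The parameter is $\theta=(p,A)$, where the matrix $A\in\mathbb R^{s\times n}$ is called a tilt. Put $f_\theta(x)=f(p,x)-Ax$ and $F(\theta)=f_\theta(C(p))$. The efficient point map and the efficient solution map are

$$\begin{aligned}\mathcal F(\theta)&=\{y\mid (y-K)\cap F(\theta)=\{y\}\},\\ S(\theta)&=\{x\in C(p)\mid f_\theta(x)\in\mathcal F(\theta)\}.\end{aligned} \tag{2}$$

Our purpose is to find conditions that are necessary as well as sufficient for the Aubin property of these two maps.

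For one objective there is a well-developed theory. Poliquin and Rockafellar [16] characterized tilt stability by positivity of the generalized Hessian, and Drusvyatskiy and Lewis [7] characterized it by uniform quadratic growth. Additional parameters are treated in [14, 15].

For several objectives, coderivatives of $\mathcal F$ were studied in [6, 10, 21]. Xue [20] observed that formulas such as those of [6, 21] exclude the zero dual vector, which is the one that decides the Aubin property. Formulas on the whole dual space, and a sufficient condition for the Aubin property, are obtained in [20] under the assumption $D_*C(\bar p,\bar x)(0)=\{0\}$. By [13], however, this assumption allows at most one feasible point near $\bar x$ for each nearby parameter.

Other work uses growth or special structure. Strict efficiency of higher order [11] and related growth conditions are known to be sufficient for Hölder or Lipschitz estimates; see Bednarczuk [2] and Bednarczuk and Leśniewski [3]. Bianchi et al. [4] study the Aubin modulus of the weakly efficient solution map of a smooth convex problem when all objectives receive the same tilt. They show that it is finite if every objective is strongly convex. Sadeghi and Mirdehghan [19] introduce their own extension of tilt stability and apply it to strict local efficient solutions. Linear problems are considered in [5], and second-order derivatives of $S$ under an error bound in [1].

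The present paper rests on two growth conditions, each required uniformly near the reference point:

$$\operatorname{dist}(y'-y,-K)\ge\kappa\|y'-y\|^2\qquad(y\in\mathcal F(\theta),\ y'\in F(\theta)), \tag{3}$$

$$\operatorname{dist}(f_\theta(z)-f_\theta(x),-K)\ge\kappa\|z-x\|^2\qquad(x\in S(\theta),\ z\in C(p)). \tag{4}$$

We work under assumptions (A1)–(A3) and (H) of Sect. 2. They require compact feasible sets, prox-regularity, regular dependence on $p$, and weak efficiency of nearby stationary points. All of them hold for the tilts of any finite $K$-convex objective on a compact convex set. Under these assumptions we prove the following.

- $\mathcal F$ has the Aubin property and a locally closed graph if and only if (3) holds (Theorem 3.1).
- $S$ has the Aubin property if and only if (4) holds (Theorem 4.1).
- If $f$ is $C^{1,1}$, or if the problem is convex and $K$ is polyhedral, each property is equivalent to a pointbased second-order condition. For $S$ it is imposed on every multiplier. For $\mathcal F$ it is imposed only on the multipliers in the boundary of the dual cone (Theorems 5.1 and 5.2).

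Multipliers need not be unique, and the reference point need not be properly efficient. To our knowledge, these equivalences are new. The conditions remain sufficient when $A$ is fixed at $0$, but their necessity relies on the tilts.

Necessity is the main difficulty. For one objective, the Aubin property forces the solution to be unique. For several objectives, a perturbed solution can slide along the efficient set. This changes the objective vector to first order and hides the second-order information. We cancel the sliding by a second, rank-one tilt that is annihilated by the current multiplier.

Section 2 contains the assumptions and basic tools. Sections 3 and 4 treat $\mathcal F$ and $S$, and Sect. 4 also shows that (H) cannot be dropped from the result for $S$. Section 5 gives the pointbased criteria and applies them to nonlinear programs and to two convex objectives.

## 2 Basic definitions and preliminaries

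Vectors carry the Euclidean norm, matrices carry the operator norm, and $\|\theta\|=\|p\|+\|A\|$. The closed unit ball is $\mathcal B$. We write $N(x,\Omega)$ for the limiting normal cone and $\partial$ for the limiting subdifferential; see [18].

**Definition 2.1** Let $\Psi$ be a set-valued map and $(\bar u,\bar v)\in\operatorname{gph}\Psi$.

(i) $\Psi$ has the *Aubin property* at $(\bar u,\bar v)$ if there are $L>0$ and neighborhoods $U$ of $\bar u$ and $V$ of $\bar v$ such that $\Psi(u)\cap V\subset\Psi(u')+L\|u-u'\|\mathcal B$ for all $u,u'\in U$.

(ii) The *coderivative* is $D^*\Psi(\bar u,\bar v)(v^*)=\{u^*\mid(u^*,-v^*)\in N((\bar u,\bar v),\operatorname{gph}\Psi)\}$.

(iii) The graph of the *paratingent derivative* $D_*\Psi(\bar u,\bar v)$ consists of all limits of $(a_k'-a_k)/t_k$, where $t_k\downarrow0$ and $a_k,a_k'\to(\bar u,\bar v)$ in $\operatorname{gph}\Psi$.

For a locally closed graph, the Aubin property is equivalent to $D^*\Psi(\bar u,\bar v)(0)=\{0\}$. This is the Mordukhovich criterion [18, Theorem 9.40].

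Let $K^*$ be the positive dual cone, and fix $e$ with $e+\mathcal B\subset K$. We use the base of $K^*$ and the Gerstewitz function given by

$$\Lambda=\{\lambda\in K^*\mid\langle\lambda,e\rangle=1\},\qquad \xi(y)=\max_{\lambda\in\Lambda}\langle\lambda,y\rangle .$$

Then $\|\lambda\|\le1\le\|e\|$ for $\lambda\in\Lambda$. The function $\xi$ is sublinear and satisfies $\xi(y+te)=\xi(y)+t$. It is nonpositive exactly on $-K$ and negative exactly on $-\operatorname{int}K$. Moreover,

$$\xi(y)\le\operatorname{dist}(y,-K)\le\|e\|\,\xi(y)\quad\text{if }\xi(y)\ge0. \tag{5}$$

Thus $\xi$ may replace the distance in (3) and (4), after a change of $\kappa$.

Fix $\bar\theta=(\bar p,0)$, $\bar x\in S(\bar\theta)$ and $\bar y=f(\bar p,\bar x)$. For $x,z\in C(p)$ and $\lambda\in\Lambda$, put

$$\begin{aligned}
&M(\theta,y)=\{x\in C(p)\mid f_\theta(x)=y\},\qquad \bar M=M(\bar\theta,\bar y),\\
&\Delta_\theta(x,z)=f_\theta(z)-f_\theta(x),\\
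&G_\lambda(p,x)=\partial\langle\lambda,f(p,\cdot)\rangle(x)+N(x,C(p)),\\
&E_\lambda(p,x,v;z)=\langle\lambda,f(p,z)-f(p,x)\rangle-\langle v,z-x\rangle .
\end{aligned}$$

We set $G_\lambda(p,x)=\emptyset$ if $x\notin C(p)$, and $E_\lambda=+\infty$ if $z\notin C(p)$. Finally, let

$$\Omega_\varepsilon=\{(\theta,x)\mid x\in C(p),\ \|\theta-\bar\theta\|<\varepsilon,\ \operatorname{dist}(x,\bar M)<\varepsilon\}.$$

**Definition 2.2** The set of *multipliers* at $(\theta,x)$ is $\Lambda(\theta,x)=\{\lambda\in\Lambda\mid A^\top\lambda\in G_\lambda(p,x)\}$. The pair is *stationary* if this set is nonempty. It is *weakly efficient* if $\xi(\Delta_\theta(x,z))\ge0$ for all $z\in C(p)$. We write $\bar\Lambda=\Lambda(\bar\theta,\bar x)$.

Each of the following assumptions is required for some $\delta>0$, and it persists when $\delta$ is decreased. Call $(p,x,v)$ *admissible* if $\|p-\bar p\|$, $\operatorname{dist}(x,\bar M)$ and $\|v\|$ are less than $2\delta$.

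**(A1)** $f$ is locally Lipschitz. For $\|p-\bar p\|\le2\delta$, the sets $C(p)$ are nonempty and compact and vary continuously in the Hausdorff distance.

**(A2)** There is $\rho\ge0$ such that $E_\lambda(p,x,v;z)\ge-\rho\|z-x\|^2$ for all $z$, all $\lambda\in\Lambda$ and all admissible $(p,x,v)\in\operatorname{gph}G_\lambda$.

**(A3)** There is $\ell\ge1$ with the following property. For all $\lambda\in\Lambda$, all admissible $(p,x,v)\in\operatorname{gph}G_\lambda$ and all $p'$ with $\|p'-\bar p\|<2\delta$, some $(p',x',v')\in\operatorname{gph}G_\lambda$ satisfies $\|x'-x\|+\|v'-v\|\le\ell\|p'-p\|$.

**(H)** Every stationary pair in $\Omega_{2\delta}$ is weakly efficient.

*Remark 2.1* Call the problem *convex* if $C(p)$ and $\langle\lambda,f(p,\cdot)\rangle$ are convex for all $p$ and all $\lambda\in\Lambda$. Then (H) holds, and (A2) holds with $\rho=0$. Condition (A3) is automatic if the data do not depend on $p$. In general, (A2) and (A3) are counterparts of conditions used for scalar full stability [14, 15], and (H) plays the role of variational convexity [17].

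Conditions (A2) and (A3) also hold for $C^2$ nonlinear programs that satisfy (A1) and the linear independence constraint qualification (LICQ) on $\bar M$. Indeed, the Lagrange multipliers of admissible triples are bounded, so Taylor's formula for the Lagrangian gives (A2). For (A3), work near one point of the compact set $\bar M$. Choose $x'$ by the implicit function theorem so that the constraints active at that point keep their values, and retain the same Lagrange multipliers.

We take $\ell$ large enough to be a Lipschitz constant of $(\theta,x)\mapsto f_\theta(x)$ for $\|\theta-\bar\theta\|\le2\delta$ and $x$ in the union of the sets $C(p)$. We also fix a bound $R\ge1$ for the diameters of these sets.

Four elementary facts will be used repeatedly.

First, suppose that $u$ minimizes $\xi(f_\theta(\cdot)-y)+\psi$ on $C(p)$, where $\psi$ is smooth. The sum and chain rules [18, Chap. 10] give $\lambda\in\Lambda$ with

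$$\langle\lambda,f_\theta(u)-y\rangle=\xi(f_\theta(u)-y),\qquad A^\top\lambda-\nabla\psi(u)\in G_\lambda(p,u). \tag{6}$$

In particular, weakly efficient pairs are stationary.

Second, by compactness, for every $x\in C(p)$ there is $z\in S(\theta)$ with $\Delta_\theta(x,z)\in-K$. Compactness and the efficiency of $\bar y$ also give

$$\theta_k\to\bar\theta,\quad x_k\in C(p_k),\quad \limsup_k\xi(f_{\theta_k}(x_k)-\bar y)\le0\ \Longrightarrow\ \operatorname{dist}(x_k,\bar M)\to0. \tag{7}$$

Third, for $(\theta,x)\in\Omega_{2\delta}$ and $\lambda\in\Lambda$, condition (A2) gives

$$\lambda\in\Lambda(\theta,x)\iff\langle\lambda,\Delta_\theta(x,z)\rangle\ge-\rho\|z-x\|^2\ \text{ for all }z\in C(p). \tag{8}$$

The implication from right to left holds with any constant in place of $\rho$. By (8) and (A1), limits of multipliers along sequences converging in $\Omega_{2\delta}$ are multipliers.

Fourth, let $(\theta,x)\in\Omega_{2\delta}$ be stationary and $\|p'-\bar p\|<2\delta$. Apply (A3) with $v=A^\top\lambda$ and put $A''=A+e(v'-v)^\top$. We obtain a stationary pair $((p',A''),x')$ with

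$$\|A''-A\|+\|x'-x\|\le\ell\|e\|\,\|p'-p\|. \tag{9}$$

The next observation is the basic tool of the paper.

**Proposition 2.1** *Let $\lambda\in\Lambda(\theta,x)$, $z\in C(p)\setminus\{x\}$ and $\langle\lambda,b\rangle=0$. There is $\theta'=(p,A')$ such that*

$$\lambda\in\Lambda(\theta',x),\qquad\Delta_{\theta'}(x,z)=\Delta_\theta(x,z)+b,\qquad\|A'-A\|=\frac{\|b\|}{\|z-x\|}.$$

*Proof* Take $A'=A-b(z-x)^\top/\|z-x\|^2$ and note that $A'^\top\lambda=A^\top\lambda$. □

We call the passage from $\theta$ to $\theta'$ a *shear by $b$*.

**Proposition 2.2** *Assume* (A1), (A2) *and* (H). *Let $(\theta,x)\in\Omega_\delta$, $\lambda\in\Lambda(\theta,x)$ and $y=f_\theta(x)$.*

(i) *Let $z\in C(p)$ and $g=\Delta_\theta(x,z)$. If $2\|e\|\|g\|\le\delta\|z-x\|$, then $\langle\lambda,g\rangle\ge0$. In all cases,*

$$\langle\lambda,g\rangle\ge-\rho'\|g\|^2,\qquad\text{where }\rho'=4\rho\|e\|^2/\delta^2. \tag{10}$$

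*Consequently, $\lambda\in\Lambda(\theta,x')$ for every $x'\in M(\theta,y)$.*

(ii) *There are $A_k\to A$ and $x_k\to x$ with $x_k\in S(p,A_k)$.*

(iii) *If $y\in\mathcal F(\theta)$ and $\{\theta\}\times M(\theta,y)\subset\Omega_\delta$, then $M(\theta,y)$ is convex.*

*Proof* (i) We may assume $z\ne x$. Suppose that $2\|e\|\|g\|\le\delta\|z-x\|$. The shear by $\langle\lambda,g\rangle e-g$ stays in $\Omega_{2\delta}$ and turns $g$ into $\langle\lambda,g\rangle e$. Hence $\langle\lambda,g\rangle\ge0$ by (H). In the opposite case, (10) follows from (8). For $x'\in M(\theta,y)$ we have $g=\Delta_\theta(x',z)$, so (10) gives $\langle\lambda,g\rangle\ge-\rho'\ell^2\|z-x'\|^2$. Thus $\lambda$ is a multiplier at $x'$.

(ii) Take $\lambda_k\in\Lambda\cap\operatorname{int}K^*$ with $\lambda_k\to\lambda$. Let $x_k$ minimize $\langle\lambda_k,f_\theta\rangle+(\rho+1)\|\cdot-x\|^2$ on $C(p)$. By (8), $x_k\to x$. Moreover, $\lambda_k$ is a multiplier at $x_k$ for the parameter $\theta_k=(p,A_k)$, where

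$$A_k=A-2(\rho+1)e(x_k-x)^\top.$$

Let $k$ be large and suppose that $g=\Delta_{\theta_k}(x_k,z)\in-K\setminus\{0\}$ for some $z$. Then $\alpha=\langle\lambda_k,g\rangle<0$. For small $t>0$, the shear by $t(\alpha e-g)$ turns $g$ into $(1-t)g+t\alpha e\in-\operatorname{int}K$. This contradicts (H).

(iii) Write $M=M(\theta,y)$ and let $a\in\operatorname{conv}M$. The function $\chi=\xi(f_\theta(\cdot)-y)$ is nonnegative on $C(p)$, and its zero set there is $M$. Let $u_k$ minimize $\chi+\|\cdot-a\|^2/(2k)$ on $C(p)$. Along a subsequence, $u_k\to u\in M$. Put $\theta_k=(p,A+e(a-u_k)^\top/k)$. By (6), there is $\lambda_k\in\Lambda(\theta_k,u_k)$ with $\langle\lambda_k,f_\theta(u_k)-y\rangle=\chi(u_k)$.

Let $x'\in M\setminus\{u\}$. Then $\Delta_{\theta_k}(u_k,x')\to0$, while $\|x'-u_k\|$ stays away from zero. For large $k$, part (i) gives

$$0\le\langle\lambda_k,\Delta_{\theta_k}(u_k,x')\rangle=-\chi(u_k)-\langle a-u_k,x'-u_k\rangle/k.$$

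Hence $\langle a-u,x'-u\rangle\le0$. This inequality extends to all $x'\in\operatorname{conv}M$. Taking $x'=a$ gives $a=u\in M$. □

## 3 Aubin property of the efficient point map

The following proposition removes the sliding of solutions. It moves the difference between a fixed competitor and a stationary value exactly in the direction $-e$.

**Proposition 3.1** *Assume* (A1), (A2) *and* (H). *Let $x,z\in C(p)$, $r=\|z-x\|>0$ and $w=(z-x)/r$. Let $t_k\downarrow0$ and $\theta_k=(p,A+t_kew^\top)$. Suppose that the pairs $(\theta_k,x_k)$ are stationary and that*

$$x_k\to x_0,\qquad(\theta,x_0)\in\Omega_\delta,\qquad\langle w,x_0-x\rangle\le0,\qquad\|\Delta_{\theta_k}(x,x_k)\|\le ct_k.$$

*Put $c'=2\|e\|(R+4c)$. Along a subsequence, there are $\tau_k\to0$ and $\theta_k'=(p,A_k')$ such that $(\theta_k',x_k)$ is stationary and*

$$\tau_k\ge\frac{rt_k}{2},\qquad\Delta_{\theta_k'}(x_k,z)=\Delta_\theta(x,z)-\tau_ke,\qquad\|A_k'-A\|\le\frac{c'\tau_k}{r^2}. \tag{11}$$

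*Proof* Put

$$\zeta_k=\Delta_{\theta_k}(x,x_k)=\Delta_\theta(x,x_k)-t_k\langle w,x_k-x\rangle e.$$

Then $\Delta_\theta(x,x_k)=O(t_k)$, and so $f_\theta(x_0)=f_\theta(x)$. Choose $\lambda_k\in\Lambda(\theta_k,x_k)$. We may assume that $\lambda_k\to\lambda\in\Lambda(\theta,x_0)$. Inequality (10) at $x_0$ yields

$$\langle\lambda_k,\zeta_k\rangle\ge-\rho'\|\Delta_\theta(x,x_k)\|^2-t_k\langle w,x_k-x\rangle-ct_k\|\lambda_k-\lambda\|\ge-o(t_k).$$

Thus $\tau_k=rt_k+\langle\lambda_k,\zeta_k\rangle$ tends to zero and is at least $rt_k/2$ for large $k$.

We have $\Delta_{\theta_k}(x_k,z)=\Delta_\theta(x,z)-rt_ke-\zeta_k$. Obtain $\theta_k'$ from $\theta_k$ by the shear at $x_k$ by $\zeta_k-\langle\lambda_k,\zeta_k\rangle e$. This gives the equality in (11). For large $k$ we have $\|z-x_k\|\ge\langle w,z-x_k\rangle\ge r/2$. Therefore

$$\|A_k'-A\|\le\|e\|t_k(1+4c/r)\le c'\tau_k/r^2.\qquad\square$$

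**Theorem 3.1** *Assume* (A1)–(A3) *and* (H). *The following statements are equivalent.*

(a) *$\operatorname{gph}\mathcal F$ is locally closed at $(\bar\theta,\bar y)$, and $\mathcal F$ has the Aubin property there.*

(b) *There is $\kappa>0$ such that (3) holds for all $(\theta,y)\in\operatorname{gph}\mathcal F$ near $(\bar\theta,\bar y)$ and all $y'\in F(\theta)$.*

*Proof* (a)⇒(b). Let $U$ be the product of the closed balls of radius $3\varepsilon$ about $\bar\theta$ and $\bar y$. Choose $0<\varepsilon<\min\{1/2,\delta/3\}$ so that $U\cap\operatorname{gph}\mathcal F$ is closed and the Aubin inclusion holds on these balls with a constant $L$. By (7), we may also require $\{\theta\}\times M(\theta,y)\subset\Omega_\delta$ for $(\theta,y)\in U$. Proposition 2.2(ii) and closedness then show that $x\in S(\theta)$ whenever $(\theta,x)$ is stationary and $(\theta,f_\theta(x))\in\operatorname{int}U$.

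Let $c=(L+\ell)\|e\|$, take $c'$ from Proposition 3.1, and put

$$\gamma=4\ell^2c',\qquad\kappa=\frac{\varepsilon}{\ell\gamma+\ell^2R^2\|e\|}.$$

Fix $(\theta,y)\in\operatorname{gph}\mathcal F$ with $\|\theta-\bar\theta\|\le\varepsilon$ and $\|y-\bar y\|\le\varepsilon$. Fix $z\in C(p)$ with $g=f_\theta(z)-y\ne0$, and let $\sigma=\|g\|\le\ell R$. We shall prove that $\xi(g)\ge\kappa\sigma^2$.

Let $T$ be the set of $\tau\in[0,\kappa\sigma^2]$ for which some $\theta'=(p,A')$ satisfies

$$\|A'-A\|\le\gamma\tau/\sigma^2,\qquad y':=f_{\theta'}(z)-g+\tau e\in\mathcal F(\theta').$$

The bounds on $\tau$ and $A'$ alone imply

$$\|A'-A\|\le\varepsilon,\qquad\|y'-y\|\le\varepsilon,\qquad\|g-\tau e\|\ge\sigma/2.$$

In particular, $(\theta',y')\in\operatorname{int}U$. Hence $T$ is compact, and it contains $0$. Suppose that $\tau=\max T<\kappa\sigma^2$, and take corresponding $\theta'$ and $y'$.

The set $M(\theta',y')$ is compact, and it is convex by Proposition 2.2(iii). Let $x$ be the projection of $z$ onto it. Since $\Delta_{\theta'}(x,z)=g-\tau e$, we have $r=\|z-x\|\ge\sigma/(2\ell)$. Put $w=(z-x)/r$ and $\theta_k=(p,A'+t_kew^\top)$, where $t_k\downarrow0$.

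The Aubin property gives $x_k\in S(\theta_k)$ with $\|f_{\theta_k}(x_k)-y'\|\le L\|e\|t_k$. Hence $\|\Delta_{\theta_k}(x,x_k)\|\le ct_k$. Along a subsequence, $x_k\to x_0\in M(\theta',y')$, and the projection inequality gives $\langle w,x_0-x\rangle\le0$. Proposition 3.1 now provides stationary pairs $(\theta_k',x_k)$ with

$$f_{\theta_k'}(x_k)=f_{\theta_k'}(z)-g+(\tau+\tau_k)e,\qquad\|A_k'-A\|\le\gamma(\tau+\tau_k)/\sigma^2.$$

For large $k$ we have $\tau+\tau_k\le\kappa\sigma^2$. Then $(\theta_k',f_{\theta_k'}(x_k))\in\operatorname{int}U$, so $x_k\in S(\theta_k')$. Thus $\tau+\tau_k\in T$, contrary to maximality.

It follows that $\kappa\sigma^2\in T$. Efficiency of the corresponding $y'$ gives $\xi(g-\kappa\sigma^2e)\ge0$, as required.

(b)⇒(a). By (5) and Proposition 2.2(ii), there are $\kappa>0$ and $\varepsilon\in(0,\delta/2)$ such that

$$\xi(\Delta_\theta(x,z))\ge\kappa\|\Delta_\theta(x,z)\|^2 \tag{12}$$

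for all stationary $(\theta,x)\in\Omega_{2\varepsilon}$ and all $z\in C(p)$. These stationary pairs therefore belong to $\operatorname{gph}S$. Since stationarity is preserved under limits, compactness and (7) show that $\operatorname{gph}\mathcal F$ is locally closed.

Let $(\theta,x)\in\Omega_\varepsilon$ have a multiplier $\lambda$. Let $\theta'=(p,A')$ with $\|\theta'-\bar\theta\|<\delta$, and put $a=\|A'-A\|$. Choose $z\in S(\theta')$ with $\Delta_{\theta'}(x,z)\in-K$. For $g=\Delta_\theta(x,z)$ and $r=\|z-x\|$, we then have $\xi(g)\le ar$. We claim that

$$\|g\|\le\max\{2R,\ 8/(\kappa\varepsilon)\}\,\|e\|\,a. \tag{13}$$

Suppose that $\|g\|>2R\|e\|a$, and put

$$\alpha=\langle\lambda,g\rangle,\qquad\beta=\max\Big\{1,\frac{\varepsilon r}{2\|e\|\|g\|}\Big\}.$$

We have $\alpha\le\xi(g)\le aR$. If $\beta>1$, then $\alpha\ge0$ by Proposition 2.2(i). Thus $0\le(\beta-1)\alpha\le\beta aR$ in all cases. The shear by $(\beta-1)(g-\alpha e)$ stays in $\Omega_{2\varepsilon}$ and turns $g$ into $g'=\beta g-(\beta-1)\alpha e$. Hence $\|g'\|\ge\beta\|g\|/2$ and $\xi(g')\le\beta ar$. By (12),

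$$ar\ge\frac{\kappa\beta\|g\|^2}{4}\ge\frac{\kappa\varepsilon r\|g\|}{8\|e\|}.$$

This proves (13). It follows that $\operatorname{dist}(f_\theta(x),\mathcal F(\theta'))\le\|g\|+\ell a$ is at most a fixed multiple of $a$.

If $p$ also changes, first use (9) to pass to a stationary pair at the new value of $p$, and then apply this estimate. Together with (7), this proves the Aubin property. □

## 4 Aubin property of the efficient solution map

For the solution map, local closedness of the graph is a conclusion rather than part of the characterized property.

**Theorem 4.1** *Assume* (A1)–(A3) *and* (H). *The following statements are equivalent.*

(a) *$S$ has the Aubin property at $(\bar\theta,\bar x)$.*

(b) *There is $\kappa>0$ such that (4) holds for all $(\theta,x)\in\operatorname{gph}S$ near $(\bar\theta,\bar x)$ and all $z\in C(p)$.*

*In this case, $\bar M=\{\bar x\}$ and $\operatorname{gph}S$ is locally closed at $(\bar\theta,\bar x)$.*

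*Proof* (a)⇒(b). Choose $0<\varepsilon<\min\{1/2,\delta/3\}$ so that the Aubin inclusion holds with a constant $L$ on the balls of radius $3\varepsilon$ about $\bar\theta$ and $\bar x$.

The inclusion extends to stationary pairs in the following sense. Let $(\theta,x)$ be stationary, with $\|\theta-\bar\theta\|\le2\varepsilon$ and $\|x-\bar x\|\le2\varepsilon$. For every $A'$ near $A$, there is a stationary pair $((p,A'),x')$ with $\|x'-x\|\le L\|A'-A\|$. To see this, apply (a) to the approximations in Proposition 2.2(ii) and pass to a limit.

Let $c=\ell L\|e\|$, take $c'$ from Proposition 3.1, and put

$$\gamma=4\max\{c',L\|e\|\},\qquad\kappa=\varepsilon/(\gamma R).$$

Fix $(\theta,x)\in\operatorname{gph}S$ with $\|\theta-\bar\theta\|\le\varepsilon$ and $\|x-\bar x\|\le\varepsilon$. Let $z\in C(p)$ with $\sigma=\|z-x\|>0$, and put $g=\Delta_\theta(x,z)$. Let $T$ consist of those $\tau\in[0,\kappa\sigma^2]$ for which some stationary pair $(\theta',x')$ with $\theta'=(p,A')$ satisfies

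$$\Delta_{\theta'}(x',z)=g-\tau e,\qquad\|A'-A\|\le\gamma\tau/\sigma^2,\qquad\|x'-x\|\le\gamma\tau/\sigma.$$

These bounds imply $\|A'-A\|\le\varepsilon$ and $\|x'-x\|\le\min\{\varepsilon,\sigma/2\}$. The set $T$ is compact and contains $0$.

Suppose that $\tau=\max T<\kappa\sigma^2$, and take a corresponding pair. Put $r=\|z-x'\|\ge\sigma/2$, $w=(z-x')/r$ and $\theta_k=(p,A'+t_kew^\top)$, where $t_k\downarrow0$. There are stationary pairs $(\theta_k,x_k)$ with $\|x_k-x'\|\le L\|e\|t_k$. Proposition 3.1 applies at $(\theta',x')$ with $x_0=x'$. By (11),

$$\|A_k'-A'\|\le\gamma\tau_k/\sigma^2,\qquad\|x_k-x'\|\le2L\|e\|\tau_k/r\le\gamma\tau_k/\sigma.$$

Thus $\tau+\tau_k\in T$ for large $k$, a contradiction. Hence $\kappa\sigma^2\in T$, and (H) gives $\xi(g)\ge\kappa\sigma^2$.

(b)⇒(a). This direction is the usual domination argument; compare [2, 3]. By (5) and Proposition 2.2(ii), there is $\kappa>0$ such that

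$$\xi(\Delta_\theta(x,z))\ge\kappa\|z-x\|^2\qquad(z\in C(p)) \tag{14}$$

at all stationary pairs near $(\bar\theta,\bar x)$. These pairs therefore belong to $\operatorname{gph}S$, which is thus locally closed. Inequality (14) also gives $\bar M=\{\bar x\}$.

Given such a pair and $\theta'=(p,A')$, choose $z\in S(\theta')$ with $\Delta_{\theta'}(x,z)\in-K$. Then (14) gives $\kappa\|z-x\|^2\le\|A'-A\|\|z-x\|$, so $\|z-x\|\le\|A'-A\|/\kappa$. Changes of $p$ are handled by (9). □

For one objective, the equivalence of tilt stability and uniform growth needs no hypothesis like (H) [7]. The next example shows that this changes with two objectives.

*Example 4.1* Let $K=\mathbb R^2_+$, $C=[-\frac12,\frac12]^2$, $\bar x=0$ and

$$f(x)=(x_1,\ -x_1+x_1x_2+|x_2|^3).$$

Since $f$ is $C^2$ and $C$ is fixed and convex, (A1)–(A3) hold. For small $A=(a_{ij})$, put $\alpha=a_{12}/(1-a_{11})$ and $\beta=a_{22}+(1+a_{21})\alpha$. In the coordinates $u=x_1-\alpha x_2$ and $t=x_2$,

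$$f(x)-Ax=\big((1-a_{11})u,\ -(1+a_{21})u+|t|^3+\alpha t^2+(u-\beta)t\big).$$

The second component is strictly decreasing in $u$. Hence a point near $0$ is efficient exactly when $t$ minimizes this component over $[-\frac12,\frac12]$ with $u$ fixed.

The function $|t|^3+\alpha t^2$ agrees with its convex envelope exactly when $|t|\ge\frac23\max\{-\alpha,0\}$. Near $0$, therefore,

$$S(A)=\big\{(\beta-\alpha t-3t|t|,\ t)\ \big|\ |t|\ge\tfrac23\max\{-\alpha,0\}\big\}.$$

This map has the Aubin property. However, $f(0,t)-f(0,0)=(0,|t|^3)$, so (4) fails. Thus (H) cannot be omitted from Theorem 4.1.

## 5 Coderivative and paratingent criteria

We first express the growth conditions in terms of individual multipliers.

**Definition 5.1** A multiplier $\lambda\in\bar\Lambda$ is *degenerate* if there are $(p_k,x_k,v_k)\to(\bar p,\bar x,0)$ in $\operatorname{gph}G_\lambda$ and $z_k\in C(p_k)$ with $0<r_k=\|z_k-x_k\|\to0$ such that

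$$\frac{f(p_k,z_k)-f(p_k,x_k)}{r_k}\to\eta\in-K,\qquad\limsup_k\frac{E_k}{r_k^2}\le0, \tag{15}$$

where $E_k=E_\lambda(p_k,x_k,v_k;z_k)$.

**Proposition 5.1** *Assume* (A1)–(A3). *Suppose either that $f$ is $C^{1,1}$, or that the problem is convex and $K$ is polyhedral.*

(i) *Condition* (H) *and the Aubin property of $S$ at $(\bar\theta,\bar x)$ both hold if and only if $\bar M=\{\bar x\}$ and no $\lambda\in\bar\Lambda$ is degenerate. Under* (H), *the requirement $\bar M=\{\bar x\}$ is redundant.*

(ii) *Under* (H), *statement* (a) *of Theorem 3.1 holds if and only if no $\lambda\in\bar\Lambda\cap\operatorname{bd}K^*$ is degenerate.*

*Proof* *Step 1: the case $\bar M\ne\{\bar x\}$.* Under (H), the set $\bar M$ is convex. If it is not a singleton, every element of the nonempty set $\bar\Lambda$ is degenerate. Indeed, take $(p_k,x_k,v_k)=(\bar p,\bar x,0)$ and $z_k\in\bar M\setminus\{\bar x\}$ tending to $\bar x$.

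*Step 2: necessity.* Let $\lambda$ be degenerate. For the parameter $(p_k,ev_k^\top)$, it is a multiplier at $x_k$. The corresponding difference $g_k=\Delta(x_k,z_k)$ satisfies $g_k/r_k\to\eta$ and $\langle\lambda,g_k\rangle=E_k$. By (A2) and (15), $E_k=O(r_k^2)$. Hence $\langle\lambda,\eta\rangle=0$.

Let $\nu\in K$ with $\langle\lambda,\nu\rangle=0$. The shear by $E_ke+r_k(\eta-\nu)-g_k$ gives stationary pairs $(\theta_k,x_k)$ with

$$\limsup_k\|\theta_k-\bar\theta\|\le\|\nu\|,\qquad\Delta_{\theta_k}(x_k,z_k)=E_ke+r_k(\eta-\nu).$$

The value of $\xi$ at the last vector is at most $E_k$. With $\nu=0$, this is incompatible with (14). If $\lambda\in\operatorname{bd}K^*$, we can take $\nu\ne0$ arbitrarily small. Then $\eta-\nu\ne0$ because $K$ is pointed, and (12) fails. Together with Theorems 3.1 and 4.1, this proves necessity in (i) and (ii).

*Step 3: fixing the multiplier.* Let $\theta_k\to\bar\theta$, let $x_k\ne z_k$ in $C(p_k)$ both tend to $\bar x$, and let $\lambda_k\in\Lambda(\theta_k,x_k)$ tend to $\lambda$. Put $g_k=\Delta_{\theta_k}(x_k,z_k)$ and $r_k=\|z_k-x_k\|$. We claim that $\lambda$ is degenerate if $\limsup_k\xi(g_k)/r_k^2\le0$.

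Along a subsequence, $g_k/r_k\to\eta\in-K$. Since $A_k\to0$, the first part of (15) holds. For $u_k=A_k^\top\lambda_k\to0$ we have

$$E_{\lambda_k}(p_k,x_k,u_k;z_k)=\langle\lambda_k,g_k\rangle\le\xi(g_k).$$

If $f$ is $C^{1,1}$, put $v_k=u_k+\nabla_xf(p_k,x_k)^\top(\lambda-\lambda_k)$. Then $v_k\in G_\lambda(p_k,x_k)$, $v_k\to0$ and $E_k\le\xi(g_k)+O(\|\lambda-\lambda_k\|r_k^2)$.

In the convex polyhedral case, $\Lambda$ is a polytope. We can therefore write $\lambda_k=(1-\varepsilon_k)\lambda+\varepsilon_k\mu_k$ with $\mu_k\in\Lambda$ and $0\le\varepsilon_k\to0$. The convex sum rule gives

$$u_k=(1-\varepsilon_k)v_k+\varepsilon_ku_k',\qquad v_k\in G_\lambda(p_k,x_k),\quad u_k'\in\partial\langle\mu_k,f(p_k,\cdot)\rangle(x_k).$$

The vectors $u_k'$ are bounded, so $v_k\to0$. The subgradient inequality for $u_k'$ yields $(1-\varepsilon_k)E_k\le\xi(g_k)$. The claim follows in both cases.

*Step 4: sufficiency.* In (i), suppose that (14) fails on every neighborhood for every $\kappa$. Then there are stationary pairs $(\theta_k,x_k)\to(\bar\theta,\bar x)$ and points $z_k$ with $\xi(g_k)<r_k^2/k$. By (7), $z_k\to\bar x$, and Step 3 produces a degenerate multiplier. Hence (14) holds. Since $\bar M=\{\bar x\}$, it implies (H), and Theorem 4.1 applies.

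In (ii), suppose that Theorem 3.1(b) fails. There are $x_k\in S(\theta_k)$ and $z_k\in C(p_k)$ with

$$(\theta_k,f_{\theta_k}(x_k))\to(\bar\theta,\bar y),\qquad\xi(g_k)<\|g_k\|^2/k.$$

By (7), both $x_k$ and $z_k$ approach $\bar M$, so $g_k\to0$. Along a subsequence, $g_k/\|g_k\|\to-\nu$ with $\nu\in K\setminus\{0\}$, and multipliers $\lambda_k\in\Lambda(\theta_k,x_k)$ converge to some $\lambda$. Proposition 2.2(i) gives $\lambda\in\bar\Lambda$ and $\langle\lambda,\nu\rangle\le0$. Hence $\lambda\in\operatorname{bd}K^*$.

If $\bar M\ne\{\bar x\}$, this multiplier is degenerate by Step 1. Otherwise it is degenerate by Step 3, because $\|g_k\|\le\ell r_k$. □

For $\lambda\in\bar\Lambda$, define the partial generalized Hessian and the strict second subderivative by

$$\partial^2_\lambda(w)=\{x^*\mid(p^*,x^*)\in D^*G_\lambda(\bar p,\bar x,0)(w)\text{ for some }p^*\},$$

$$q_\lambda(w)=\liminf\ 2t^{-2}E_\lambda(p,x,v;x+tw').$$

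The lower limit is taken as $t\downarrow0$, $w'\to w$ and $(p,x,v)\to(\bar p,\bar x,0)$ in $\operatorname{gph}G_\lambda$. The function $q_\lambda$ is lower semicontinuous.

We need to compare these objects in each direction separately. The proof follows the Moreau envelope and limiting subspace methods of scalar second-order analysis; see [8, 9, 12].

**Proposition 5.2** *Assume* (A1)–(A3) *and let $\lambda\in\bar\Lambda$. With $\min\emptyset=+\infty$, we have*

$$q_\lambda(w)=\min\{\langle x^*,w\rangle\mid x^*\in\partial^2_\lambda(w)\}\qquad(w\in\mathbb R^n). \tag{16}$$

*Proof* We omit the subscript $\lambda$. Adding $\rho\|x-\bar x\|^2$ to $\langle\lambda,f\rangle$ adds $2\rho\|w\|^2$ to both sides of (16) and preserves (A3) locally. We may thus assume that $E(p,x,v;\cdot)\ge0$ for $(p,x,v)\in\operatorname{gph}G$ near $(\bar p,\bar x,0)$.

Fix $\tau>0$ and let

$$\Phi(p,u)=\min_{x\in C(p)}\{\langle\lambda,f(p,x)\rangle+\|x-u\|^2/(2\tau)\}.$$

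For a triple $(p,x,v)$ as above, $x$ is the only minimizer when $u=x+\tau v$. Conversely, if $(p,u)$ is near $(\bar p,\bar x)$, then every minimizer $x$ is near $\bar x$, and $(u-x)/\tau\in G(p,x)$. Hence $V=\nabla_u\Phi$ exists near $(\bar p,\bar x)$, and $\operatorname{gph}G$ is locally the set of points $(p,u-\tau V(p,u),V(p,u))$.

Adding two inequalities $E\ge0$ gives

$$\langle V(p,u')-V(p,u),u'-u\rangle\ge\tau\|V(p,u')-V(p,u)\|^2.$$

Together with (A3), this shows that $V$ is Lipschitz near $(\bar p,\bar x)$. The linear change of variables between the two graphs gives

$$(p^*,x^*)\in D^*G(\bar p,\bar x,0)(w)\iff(p^*,x^*)\in D^*V(\bar p,\bar x)(w+\tau x^*).$$

In particular, $\|p^*\|$ is bounded by a multiple of $\|w+\tau x^*\|$, so $\operatorname{gph}\partial^2$ is closed.

Let $\mathcal Q_\tau$ be the compact set of limits of $\nabla_uV$ along differentiability points of $V$ tending to $(\bar p,\bar x)$. Each $Q\in\mathcal Q_\tau$ is symmetric and satisfies $\langle Qd,d\rangle\ge\tau\|Qd\|^2$ for all $d$. For a Lipschitz map, the convex hulls of the coderivative and of the paratingent derivative are generated by the limiting Jacobians [18, Theorem 9.62]. This and the definition of the coderivative give

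$$Qd\in\partial^2(d-\tau Qd),\qquad x^*\in\partial^2(w)\ \Rightarrow\ x^*\in(\operatorname{conv}\mathcal Q_\tau)(w+\tau x^*). \tag{17}$$

For $v=V(p,u)$ and $x=u-\tau v$, expanding the square yields

$$\Phi(p,u+td)-\Phi(p,u)-t\langle v,d\rangle=\min_z\Big\{E(p,x,v;z)+\frac{\|z-x-td\|^2}{2\tau}\Big\}. \tag{18}$$

For small $t$, the minimum is attained at $z=u+td-\tau V(p,u+td)$. Let $t\downarrow0$ at differentiability points of $V$, and then take a diagonal sequence. We obtain

$$q(d-\tau Qd)\le\langle Qd,d\rangle\qquad(Q\in\mathcal Q_\tau). \tag{19}$$

Next, bound the right side of (18) by its value at $z=x+td$. The left side equals $\int_0^t\langle V(p,u+t'd)-v,d\rangle\,dt'$. As $(p,u,t',d)\to(\bar p,\bar x,0,w)$, all cluster points of $(V(p,u+t'd)-v)/t'$ lie in $(\operatorname{conv}\mathcal Q_\tau)w$. Hence

$$\min_{Q\in\mathcal Q_\tau}\langle Qw,w\rangle\le q(w). \tag{20}$$

Now let $x^*\in\partial^2(w)$ and $d_\tau=w+\tau x^*$. By (17), some $Q_\tau\in\mathcal Q_\tau$ satisfies $\langle Q_\tau d_\tau,d_\tau\rangle\le\langle x^*,d_\tau\rangle$. Then $\|\tau Q_\tau d_\tau\|^2\le\tau\langle x^*,d_\tau\rangle\to0$ as $\tau\downarrow0$. Inequality (19) and lower semicontinuity give $q(w)\le\langle x^*,w\rangle$.

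Conversely, let $q(w)<\infty$, and let $Q_\tau$ attain the minimum in (20). By (17), the $n$-dimensional subspace

$$W_\tau=\{(d-\tau Q_\tau d,\ Q_\tau d)\mid d\in\mathbb R^n\}$$

lies in $\operatorname{gph}\partial^2$. The bilinear form $((a,b),(a',b'))\mapsto\langle a,b'\rangle$ is symmetric and positive semidefinite on it. Along some sequence $\tau\downarrow0$, these subspaces converge to an $n$-dimensional subspace $W\subset\operatorname{gph}\partial^2$ with the same properties.

Put $(w_\tau,b_\tau)=(w-\tau Q_\tau w,Q_\tau w)\in W_\tau$. Then $\|w_\tau-w\|^2\le\tau q(w)$ and $\langle w_\tau,b_\tau\rangle\le q(w)$. Positive semidefiniteness gives $2\langle b,w_\tau\rangle-\langle a,b\rangle\le q(w)$ for $(a,b)\in W_\tau$. In the limit,

$$2\langle b,w\rangle-\langle a,b\rangle\le q(w)\qquad((a,b)\in W).$$

It follows that $w$ is orthogonal to $W_0=\{b\mid(0,b)\in W\}$. By symmetry and a dimension count, the projection of $W$ onto the first factor is $W_0^\perp$. Thus $(w,x^*)\in W$ for some $x^*$, and the last inequality gives $\langle x^*,w\rangle\le q(w)$. □

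**Theorem 5.1** *Assume* (A1)–(A3) *and let $f$ be $C^{1,1}$. For $\lambda\in\bar\Lambda$, consider the condition*

$$\langle x^*,w\rangle>0\quad\text{whenever}\quad w\ne0,\quad\nabla_xf(\bar p,\bar x)w\in-K,\quad x^*\in\partial^2_\lambda(w). \tag{21}$$

(i) *Under* (H), *$S$ has the Aubin property at $(\bar\theta,\bar x)$ if and only if (21) holds for all $\lambda\in\bar\Lambda$.*

(ii) *Under* (H), *$\mathcal F$ has a locally closed graph and the Aubin property at $(\bar\theta,\bar y)$ if and only if (21) holds for all $\lambda\in\bar\Lambda\cap\operatorname{bd}K^*$.*

(iii) *If $\bar M=\{\bar x\}$ and (21) holds for all $\lambda\in\bar\Lambda$, then* (H) *holds, and both maps have the Aubin property.*

*Proof* Since $f$ is strictly differentiable, $\lambda$ is degenerate exactly when $q_\lambda(w)\le0$ for some $w\ne0$ with $\nabla_xf(\bar p,\bar x)w\in-K$. By (16), this is equivalent to the failure of (21). Now apply Proposition 5.1. □

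For nonsmooth convex objectives we use a nonsingularity condition of the kind imposed on $C$ in [20]. Here it is applied to the map $\Gamma_\lambda(p,x)=\{f(p,x)\}\times G_\lambda(p,x)$.

**Theorem 5.2** *Let the problem be convex, let $K$ be polyhedral, and assume* (A1) *and* (A3). *Then statements* (i) *and* (ii) *of Theorem 5.1 hold with (21) replaced by*

$$(\eta,0)\in D_*\Gamma_\lambda\big((\bar p,\bar x),(\bar y,0)\big)(0,w),\quad\eta\in-K\quad\Longrightarrow\quad w=0. \tag{22}$$

*Proof* By Proposition 5.1, it suffices to show that (22) fails exactly when $\lambda$ is degenerate.

Suppose that (15) holds. Let $z_k'$ minimize $E_\lambda(p_k,x_k,v_k;\cdot)+\frac12\|\cdot-z_k\|^2$. Since $E_\lambda\ge0$, we have $\|z_k'-z_k\|^2\le2E_k=o(r_k^2)$. Moreover, $v_k+z_k-z_k'\in G_\lambda(p_k,z_k')$. The difference quotients between $x_k$ and $z_k'$ then show that (22) fails for a unit vector $w$.

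Conversely, suppose that (22) fails for some $\eta\in-K$ and $w\ne0$. There are $t_k\downarrow0$ and triples $(p_k,x_k,v_k)$ and $(p_k',z_k,v_k')$ tending to $(\bar p,\bar x,0)$ in $\operatorname{gph}G_\lambda$ such that

$$t_k^{-1}\big(p_k'-p_k,\ z_k-x_k,\ f(p_k',z_k)-f(p_k,x_k),\ v_k'-v_k\big)\to(0,w,\eta,0).$$

By (A3), we can arrange $p_k'=p_k$ after changing $z_k$ and $v_k'$ by $o(t_k)$. Convexity now gives $0\le E_k\le\langle v_k'-v_k,z_k-x_k\rangle=o(t_k^2)$. Thus $\lambda$ is degenerate. □

For nonlinear programs, the criterion involves only first and second derivatives at the reference point.

**Corollary 5.1** *Let $C(p)$ be given by finitely many constraints $h_j(p,x)\le0$ $(j\in I)$ and $h_j(p,x)=0$ $(j\in I_0)$. Let $f$ and all $h_j$ be $C^2$. Assume* (A1) *and LICQ on $\bar M$. For $\lambda\in\bar\Lambda$, let $\mu$ be the corresponding Lagrange multiplier at $\bar x$, and put*

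$$\mathcal L=\langle\lambda,f\rangle+\sum_j\mu_jh_j,\qquad I_\lambda=I_0\cup\{j\in I\mid\mu_j>0\}.$$

*Then Theorem 5.1 applies, and (21) says that $\langle\nabla^2_{xx}\mathcal L(\bar p,\bar x)w,w\rangle>0$ for all $w\ne0$ satisfying*

$$\nabla_xf(\bar p,\bar x)w\in-K,\qquad\nabla_xh_j(\bar p,\bar x)w=0\quad(j\in I_\lambda).$$

*Proof* Conditions (A2) and (A3) hold by Remark 2.1. We compute $q_\lambda$. In the limit defining it, the Lagrange multipliers $\mu'$ of $(p,x,v)$ tend to $\mu$. For feasible $z=x+tw'$, Taylor's formula gives

$$E_\lambda(p,x,v;z)=\tfrac{t^2}{2}\langle\nabla^2_{xx}\mathcal L(\bar p,\bar x)w,w\rangle+\sum_{j\in I}\mu_j'|h_j(p,z)|+o(t^2).$$

Hence $q_\lambda(w)\ge\langle\nabla^2_{xx}\mathcal L(\bar p,\bar x)w,w\rangle$. The constraints in $I_\lambda$ are active at $(p,x)$, so $q_\lambda(w)<\infty$ forces $\nabla_xh_j(\bar p,\bar x)w=0$ for $j\in I_\lambda$.

Conversely, let $w$ satisfy these equations. By LICQ, the manifold $\{h_j(\bar p,\cdot)=0,\ j\in I_\lambda\}$ contains points $x\to\bar x$ at which all other constraints are strict. Take $p=\bar p$ and $\mu'=\mu$, and move within this manifold in tangent directions converging to $w$. The sum above then vanishes, so the lower bound for $q_\lambda(w)$ is attained. Now use (16). □

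For two convex objectives, the stability of the entire frontier reduces to that of two scalar problems.

**Corollary 5.2** *Let $K=\mathbb R^2_+$, let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex, and let $C$ be a fixed nonempty compact convex set. Then $A\mapsto\mathcal F(A)$ is Lipschitz near $0$ in the Hausdorff distance if and only if both maps*

$$v\mapsto\operatorname*{argmin}_{x\in C}\{f_i(x)-\langle v,x\rangle\},\qquad i=1,2,$$

*are single-valued and Lipschitz near $0$.*

*Proof* Take $e=(1,1)$. The set $\Lambda\cap\operatorname{bd}K^*$ consists of the unit vectors $e_1$ and $e_2$, and $e_i\in\bar\Lambda$ exactly when $\bar x$ minimizes $f_i$ on $C$.

For $\lambda=e_i$, the derivative inclusion in (22) forces $\eta_i=0$, by the subgradient inequalities. Since a paratingent cone is symmetric, the restriction $\eta\in-K$ can be dropped. Thus (22) is the same condition as for the single objective $f_i$. By Theorems 5.2 and 4.1 with $s=1$, it holds exactly when the $i$th argmin map is single-valued and Lipschitz near $0$.

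Each set $\mathcal F(A)$ is closed. Indeed, a limit $y$ of efficient points $y_k$ is weakly efficient. If another feasible value $y'$ dominates $y$, a multiplier of $y$ must be a unit vector, say $e_1$. Then $y'$ has minimal first coordinate and a smaller second coordinate than $y$. Hence it dominates $y_k$ for large $k$, which is impossible.

If $\mathcal F$ is Lipschitz, its graph is therefore locally closed. Applying Theorem 5.2 at the two lexicographic minima proves necessity.

Conversely, suppose that both argmin maps are single-valued and Lipschitz. By Theorem 5.2, $\mathcal F$ has the Aubin property at every point of the compact set $\mathcal F(0)$. Uniqueness of the two minimizers implies that every weakly efficient point for $A=0$ is efficient. Hence any neighborhood of $\mathcal F(0)$ contains $\mathcal F(A)$ for all small $A$. A finite covering of $\mathcal F(0)$ gives the Lipschitz estimate. □

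*Example 5.1* Let $K=\mathbb R^s_+$, $e=(1,\dots,1)$, $C=[-1,1]^n$ and $\bar x=0$.

(a) The objectives $(x^2,x)$ and $(x^4,x)$ have the same derivative at $0$ and the same multiplier $(1,0)$. In both cases, nearby weakly efficient points are efficient, so $\operatorname{gph}\mathcal F$ is locally closed. By Theorem 5.1 and the Mordukhovich criterion, $D^*\mathcal F(0,0)(0)=\{0\}$ holds for the first objective and fails for the second. Thus no general formula involving only $\nabla f(\bar p,\bar x)$ and $D^*C(\bar p,\bar x)$ can give the coderivative of $\mathcal F$ at the zero dual vector.

(b) For $f(x)=(x_1,-x_1+x_2^4)$, the only multiplier is $(\frac12,\frac12)$. It lies in $\operatorname{int}K^*$, and (21) fails at $w=(0,1)$. Hence $\mathcal F$ has the Aubin property and $S$ does not.

(c) For $f(x)=(x^4,x,-x)$, the inclusion $\nabla f(0)w\in-K$ forces $w=0$. Both maps have the Aubin property, although $0$ is not a tilt-stable minimizer of any weighted sum of the objectives.

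## References

1. Bao, N.X.D., Cao, T.H.: Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints. arXiv:2606.28965 (2026)
2. Bednarczuk, E.M.: Stability analysis for parametric vector optimization problems. Diss. Math. **442** (2007)
3. Bednarczuk, E.M., Leśniewski, K.: On uniform strict minima for vector-valued functions. Control Cybern. **44**(2) (2015)
4. Bianchi, M., Miglierina, E., Molho, E., Pini, R.: Some results on condition numbers in convex multiobjective optimization. arXiv:1201.5795 (2012)
5. Cánovas, M.J., López, M.A., Mordukhovich, B.S., Parra, J.: Subdifferentials and stability analysis of feasible set and Pareto front mappings in linear multiobjective optimization. arXiv:1907.09985 (2019)
6. Chuong, T.D., Yao, J.C.: Coderivatives of efficient point multifunctions in parametric vector optimization. Taiwan. J. Math. **13**, 1671–1693 (2009)
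7. Drusvyatskiy, D., Lewis, A.S.: Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. SIAM J. Optim. **23**, 256–267 (2013)
8. Gfrerer, H.: On second-order variational analysis of variational convexity of prox-regular functions. arXiv:2408.13795 (2024)
9. Gfrerer, H., Outrata, J.V.: Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684 (2026)
10. Huy, N.Q., Mordukhovich, B.S., Yao, J.C.: Coderivatives of frontier and solution maps in parametric multiobjective optimization. Taiwan. J. Math. **12**, 2083–2111 (2008)
11. Jiménez, B.: Strict efficiency in vector optimization. J. Math. Anal. Appl. **265**, 264–284 (2002)
12. Khanh, P.D., Mordukhovich, B.S., Phat, V.T., Viet, L.D.: Characterizations of variational convexity and tilt stability via quadratic bundles. arXiv:2501.04629 (2025)
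13. Levy, A.B.: Nonsingularity conditions for multifunctions. Set-Valued Anal. **7**, 89–99 (1999)
14. Levy, A.B., Poliquin, R.A., Rockafellar, R.T.: Stability of locally optimal solutions. SIAM J. Optim. **10**, 580–604 (2000)
15. Mordukhovich, B.S., Nghia, T.T.A.: Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control. SIAM J. Optim. **24**, 1344–1381 (2014)
16. Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. **8**, 287–299 (1998)
17. Rockafellar, R.T.: Variational convexity and the local monotonicity of subgradient mappings. Vietnam J. Math. **47**, 547–561 (2019)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Sadeghi, S., Mirdehghan, S.M.: Stability of local efficiency in multiobjective optimization. J. Optim. Theory Appl. (2018). https://doi.org/10.1007/s10957-018-1312-7
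20. Xue, X.: Coderivatives and Aubin property of efficient point and efficient solution set-valued maps in parametric vector optimization. J. Inequal. Appl. **2020**, 231 (2020)
21. Xue, X.W., Li, S.J., Liao, C.M., Yao, J.C.: Sensitivity analysis of parametric vector set-valued optimization problems via coderivatives. Taiwan. J. Math. **15**, 2533–2554 (2011)
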